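# Multicalibration under an Unknown Weak-Supervision Mechanism: The Optimal Trade-off between Weak and Clean Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for multicalibration from weak labels concern binary problems whose contamination model is known and invertible. We remove all three restrictions. We allow any fixed number of classes and any mechanism that reveals a tuple of inputs together with a finite tag depending on their hidden labels. This includes positive-unlabeled, unlabeled-unlabeled, noisy, partial, pairwise, and aggregate supervision, as well as models with no risk rewrite. For every such mechanism, we determine up to logarithmic factors which numbers of weak observations and clean labels suffice for $\varepsilon$-multicalibration. A single learner, told neither the mechanism nor the class prior, attains this trade-off with a deterministic predictor. Apart from logarithms, the only price of not knowing the mechanism is a minimum of order $\varepsilon^{-2}$ clean labels, and this price is unavoidable. The learner estimates a decontamination rule that is valid for the tests it has seen, and then uses its own predictions to improve that rule.

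## 1 Introduction

A multicalibrated predictor can be read as a probability within each of many overlapping groups [11]. This guarantee needs many labels. For two classes and $N$ groups, error $\varepsilon$ costs about $\varepsilon^{-3}+\varepsilon^{-2}\log N$ labeled examples [5, 16]. Weak labels are often much cheaper than clean ones, so it is natural to ask how much of this cost they can bear.

Futami and Ishida [6] opened this question. They apply the decontamination identities of weakly supervised learning (WSL) [4] to calibration residuals. This gives estimators and a boosting algorithm with $O(\varepsilon^{-4})$ sample complexity for finite witness classes. They name two main limitations: the class prior and mixture proportions must be reliable, and the labels must be binary.

The method has a third limitation, since a decontamination identity need not exist. Their formulas for similarity labels divide by the difference of the two class priors, and so fail for balanced classes. For pairs known only to share a class, each member has the law of an unlabeled point, and there is no matrix to invert. Such data carry their information in the dependence between inputs.

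We determine what any of these data sources is worth for multicalibration, and show that a learner can extract this value without a model of the source. The answer balances two effects. When the posterior varies widely, a predictor must resolve many score values. The same variation makes the other members of a tuple more informative about a given member's label. The hardest instances can therefore lie at an intermediate scale.

We make three contributions. First, Theorem 1 characterizes the feasible pairs of weak and clean sample sizes for every mechanism. Its upper bound uses one learner for all mechanisms, while its main lower bound holds even when the mechanism is known. Second, we prove a dichotomy (Corollary 2). For two classes, every mechanism other than plain unlabeled sampling reduces the clean-label cost to $\widetilde O(\varepsilon^{-2})$. Finally, we estimate the residuals of a given predictor with no nuisance parameters and $O(\varepsilon^{-2})$ clean labels, however many witnesses there are (Theorem 2).

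Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the characterization and evaluates it on examples. Section 5 describes the methods. All proofs are in the appendices.

## 2 Related work

With clean binary labels, Collina et al. [5] established the rate $\widetilde\Theta(\varepsilon^{-3})$, and Noarov and Roth [16] attained it with deterministic predictors. Vector-valued predictions are studied in [13, 15]. We do not claim the clean-label exponents as new. Our lower bound follows the pattern of [5]: bits hidden in a staircase, multiscale groups, and Fano's inequality. Our Lemma 2 is a vector-valued, finite-variance version of the outcome-indistinguishability theorem of [16]. It uses their rounding scheme, with a penalty in place of their confidence intervals.

The closest work on weak labels is [6], which builds on [4, 14]. Hanada and Futami [10] estimate unknown noise rates from several conditionally independent annotators, in order to evaluate and recalibrate a fixed binary predictor. Hendrycks et al. [12] estimate a noise matrix from a small trusted sample. These methods invert a single-label channel or mixture and give no minimax trade-off. Tuple supervision has been studied for classification [2, 19, 20], representation learning [17], and mixture identifiability [18].

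Our learner borrows several ideas. A weak predictor on one conditionally independent view is a noisy label for another, as in co-training [3]. Learned directions can expose further directions, as in the analysis of multi-index models [1]. Multicalibration can be expressed through density ratios on a partition [8]. A submatrix of maximal volume gives a stable basis for a low-rank matrix [9].

## 3 Preliminaries

### 3.1 Multicalibration for multiclass classification

Let $\mathcal X$ be a standard Borel space and $[K]$ the label set, with $K\ge2$. The target distribution has class prior $\pi$ and class-conditional laws $P_1,\dots,P_K$. We write $Pt=\int t\,dP$. For vectors and matrices, $\|\cdot\|$ is the largest absolute entry.

A predictor is a measurable map $f$ from $\mathcal X$ to the probability simplex, with finite range. Let $\mathcal C$ be a finite nonempty set of groups $c:\mathcal X\to[0,1]$. Following [7], for a score test $w$ with values in $[-1,1]$ define

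$$
R_{c,w,y}(f)=\mathbb E\big[c(X)\,w(f(X))\,(\mathbf 1\{Y=y\}-f_y(X))\big].
$$

**Definition 1 (Multicalibration error).** With $e_y$ the $y$-th unit vector,

$$
\mathrm{MC}_{\mathcal C}(f)=\max_{c\in\mathcal C}\sum_{y}\sup_w R_{c,w,y}(f)
=\max_{c\in\mathcal C}\sum_v\big\|\mathbb E[c(X)\mathbf 1\{f(X)=v\}(e_Y-v)]\big\|_1 .
$$

For $K=2$ this is twice the error of [5, 16]. It dominates the $(\mathcal C,\mathcal W)$-error of [6] for every $\mathcal W$.

### 3.2 Weak-supervision mechanisms

**Definition 2 (Mechanism).** A mechanism of arity $k$ is a law $\nu$ for $(Y_1,\dots,Y_k,Z)\in[K]^k\times\mathcal Z$, where $\mathcal Z$ is a finite set of tags. Given these variables, inputs $X_i\sim P_{Y_i}$ are drawn independently. A weak observation is $(X_1,\dots,X_k,Z)$.

With $k=1$, the tag can be a noisy, partial, or complementary label. It can also index a randomly chosen source, which gives positive-unlabeled (PU) and unlabeled-unlabeled (UU) data. Larger $k$ covers similar and dissimilar pairs, comparisons, and bags. The hidden labels may be dependent and need not follow $\pi$. No unlabeled sample from the target distribution is assumed.

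Put $\theta_y=\frac1k\sum_i\nu(Y_i=y)$ and $Q=\sum_y\theta_yP_y$. We assume throughout that $\theta_y,\pi_y\ge\kappa>0$ for all $y$, and that $0<\varepsilon\le1$.

The constants $c_0,C_0,C_1,\dots$, and those hidden in $\lesssim$, $\asymp$, and $O(\cdot)$, depend only on $(K,k,|\mathcal Z|,\kappa)$. In particular, **they are uniform over mechanisms**.

A learner receives $n$ weak observations and $m$ clean pairs $(X,Y)$ from the target distribution, all independent. It *succeeds* if $\mathrm{MC}_{\mathcal C}(f)\le\varepsilon$ with probability at least $2/3$.

## 4 Multicalibration under an unknown mechanism

Section 4.1 defines the quantity that governs the problem and states the main theorem. Section 4.2 computes it for several observation models.

### 4.1 The optimal trade-off

View a vector $a\in\mathbb R^K$ as a function of the label. Let

$$
V=\{a:\theta\cdot a=0\},\qquad B=\{a\in V:\|a\|\le1\}.
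$$

A *body* is a compact convex set $E\subseteq V$ with $E=-E$; it may have empty interior. Let $\mathcal N(E,\varepsilon)$ be the least number of $\|\cdot\|$-balls of radius $\varepsilon$ that cover $E$. For $a\in V$, define

$$
\mathcal I_E(a)=\max\ \mathbb E\Big[\,\mathbb E\big[a(Y_{i_1})\,b_2(Y_{i_2})\cdots b_j(Y_{i_j})\,\big|\,Z\big]^2\Big]. \tag{1}
$$

The maximum is over $j\in[k]$, distinct positions $i_1,\dots,i_j$, and $b_2,\dots,b_j\in E$.

To interpret this, think of $E$ as the range of the centered density ratios $(dP_y/dQ-1)_y$. Then $\mathcal N(E,\varepsilon)$ counts the predictions that must be told apart. The quantity $\mathcal I_E(a)$ measures what one observation reveals about a perturbation $a$ of these ratios. Both increase with $E$.

Call $(E,a)$ *admissible* if $E\subseteq B$ is a body, $a\in E$, and $\|a\|=\varepsilon$. Set

$$
\Gamma=\inf_{(E,a)\text{ admissible}}\ \frac{n\,\mathcal I_E(a)+m\varepsilon^2}{\log N+\mathcal N(E,\varepsilon)} . \tag{2}
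$$

**Theorem 1 (Optimal trade-off between weak and clean labels).** There are constants $c_0\in(0,1)$ and $C_0$ with the following properties.

**(a)** There is a learner whose only inputs are $K,k,\mathcal Z,\kappa,\varepsilon,\mathcal C$, and the data, and which succeeds for every mechanism, every target distribution, and every $\mathcal C$ with $|\mathcal C|\le N$, provided that

$$
\min\{\Gamma,\ m\varepsilon^2\}\ge C_0\log^2(n+m+2).
$$

**(b)** Let $\varepsilon\le c_0$ and $N\ge\varepsilon^{-K}$, and fix $\nu$ and $\pi$. Suppose that a learner, which may know both, succeeds for all finite $\mathcal X$, all $P_1,\dots,P_K$, and all $\mathcal C$ with $|\mathcal C|\le N$. Then $\Gamma\ge c_0$.

**(c)** Let $\varepsilon\le c_0$. Every $\nu$ has a companion mechanism $\nu'$, with the same $\theta$ and with $\mathcal I'_E(a)\asymp\mathcal I_E(a)$ for all $E,a$, such that a learner that succeeds on all instances under both needs $m\varepsilon^2\ge c_0$. This holds for every $n$, even if $\pi$ is known and $|\mathcal C|=1$.

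Part (a) is proved in Appendix C, and parts (b) and (c) in Appendix D. Up to logarithms, the feasible region is therefore $\{\Gamma\ge1,\ m\ge\varepsilon^{-2}\}$. Knowledge of the mechanism can relax only the second condition.

When clean labels are scarce, the relevant quantity is

$$
n_\nu=\sup_{(E,a)\text{ admissible}}\frac{\log N+\mathcal N(E,\varepsilon)}{\mathcal I_E(a)} .
$$

**Corollary 1 (Few clean labels).** Let $\varepsilon\le c_0$ and $N\ge\varepsilon^{-K}$. If $n_\nu<\infty$, then $O(n_\nu\log^2n_\nu)$ weak observations and $O(\varepsilon^{-2}\log^2n_\nu)$ clean labels suffice. Conversely, if $m\le A\varepsilon^{-2}$ with $1\le A\le c_0/(2\varepsilon)$, then $n\gtrsim A^{2-2k}n_\nu$ is necessary.

Call $a\in V\setminus\{0\}$ *invisible* if $\mathbb E[\prod_{i\in\Omega}a(Y_i)\mid Z]=0$ for every nonempty $\Omega\subseteq[k]$.

**Corollary 2 (Dichotomy).** Let $\varepsilon\le c_0$ and $N\ge\varepsilon^{-K}$.

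- If $\nu$ has no invisible vector, then $n_\nu\le C_\nu\,\varepsilon^{-2k}(\log N+\varepsilon^{1-K})$ for a constant $C_\nu$ depending on $\nu$. Hence $\widetilde O(\varepsilon^{-2})$ clean labels suffice.
- If $\nu$ has an invisible vector, then $m\gtrsim\varepsilon^{-3}+\varepsilon^{-2}\log N$ is necessary for every $n$.

For $K=2$, the second case occurs exactly when the hidden labels are i.i.d. and independent of the tag.

### 4.2 Four concrete weak-supervision examples

The calculations below, and the proofs of both corollaries, are in Appendix E. We take $N\ge2$.

**Single-label supervision.** Let $k=1$, and let $\Delta^2$ be the minimum of $\mathbb E[\mathbb E[a(Y_1)\mid Z]^2]$ over $a\in V$ with $\|a\|=1$. Then

$$
\Gamma\asymp\frac{(n\Delta^2+m)\,\varepsilon^2}{\log N+\varepsilon^{1-K}} .
$$

One weak observation is thus worth $\Delta^2$ clean labels, even if the contamination matrix is unknown. For PU and UU data with equally likely sources, $\Delta$ is comparable to the gap between the two positive proportions. For fixed $\Delta$, the resulting rate is $\widetilde O(\varepsilon^{-3}+\varepsilon^{-2}\log N)$. Theorem 2 of [6], applied with known parameters to the sign patterns on $1/\varepsilon$ bins, gives $O(\varepsilon^{-5}+\varepsilon^{-4}\log N)$.

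**Same-class pairs.** Let $Y_1=Y_2\sim\theta$, with no tag. This is the latent-class model of positive pairs in contrastive learning [17]. Both one-point marginals equal $Q$, yet

$$
n_\nu\asymp\varepsilon^{-4}\log N+\varepsilon^{-(K+2)} .
$$

**Similarity labels.** Let $K=2$, let $Y_1,Y_2\sim\theta$ be independent, and let $Z=\mathbf 1\{Y_1=Y_2\}$. With $\Delta=|\theta_1-\theta_2|$,

$$
n_\nu\asymp\frac{\log N}{\varepsilon^2(\Delta+\varepsilon)^2}+\frac1{\varepsilon^3(\Delta+\varepsilon)} .
$$

This stays finite for balanced classes. Sampling only from the one-point marginals, on which the rewrite in [6] is based, is a mechanism of arity one whose second term is $\Delta^{-2}\varepsilon^{-3}$. It can be polynomially worse even where the rewrite exists. For $\Delta=\sqrt\varepsilon$ and polynomially many groups, it costs about $\varepsilon^{-4}$ instead of $\varepsilon^{-7/2}$.

**Parities.** If $Z$ is the parity of $k\ge2$ independent uniform binary labels, then $n_\nu\asymp\varepsilon^{-2k}\log N$. The exponent $2k$ in Corollary 2 is therefore attained.

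## 5 Estimation and post-processing methods

We first replace the known decontamination operator by a learned one, which is valid on a given class of tests. We then alternate between learning this operator and enlarging the class.

### 5.1 Learned decontamination

For a bounded function $t$ on $\mathcal X$, define its class contrast

$$
Dt=(P_yt-Qt)_{y\in[K]}\in V .
$$

If $t$ takes values in $[0,1]$, then $Dt\in B$. All contrasts lie in a space of dimension $K-1$. Weak data can reveal the linear relations among them, after which only a few need to be measured with clean labels.

**Lemma 1 (Learned decontamination).** Let $T$ be a finite nonempty set of functions $\mathcal X\to[0,1]$. Put $E=\mathrm{conv}\{\pm Dt:t\in T\}$. Let $L\ge\log(2|T|)$, $\eta=\sqrt{L/n_0}$, and $\sigma=C_2\varepsilon/\eta$.

There is a procedure, not using $\nu$, that selects $H\subseteq T$ with $|H|\le K$ from $O(n_0)$ weak observations. Given a matrix $\widehat D$ whose columns estimate $Dh$ for $h\in H$, it returns vectors $(\widehat d_t)_{t\in T}$. It also returns a rule that turns $2k$ fresh observations into a pair $(X,U)$, with $X\sim Q$ and $U\in\mathbb R^K$. Define

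$$
F=\{\widehat D\beta+e:\ \|\beta\|\le1,\ \|e\|\le\varepsilon\}\subseteq\mathbb R^K .
$$

Assume that

$$
n_0\,\mathcal I_E(a)\ge C_1L\qquad\text{for all }a\in E\text{ with }\|a\|=\varepsilon. \tag{3}
$$

Then, on an event of probability at least $0.98$, the following hold whenever $\widehat D$ has error at most $\varepsilon$.

1. $\|\widehat d_t-Dt\|\lesssim\varepsilon$ for all $t\in T$, and $E\subseteq C_2F$.
2. There is a linear map $\Lambda:V\to\mathbb R^K$ with $\mathbb E[t(X)U]=\Lambda Dt$ for every bounded measurable $t$. It satisfies $\|\Lambda a-a\|\lesssim\varepsilon$ on $E$ and $\|\Lambda a\|\lesssim\sigma\|a\|$ on $V$.
3. $\mathbb E[\|U\|_2^2\mid X]\le\sigma^2$.

This lemma already gives an estimator without nuisance parameters.

**Theorem 2 (Estimation under an unknown mechanism).** Fix a predictor $f$ and finite nonempty classes $\mathcal C,\mathcal W$. Suppose that $m\ge C_0\varepsilon^{-2}$ and

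$$
n\min_{a\in V,\ \|a\|=\varepsilon}\mathcal I_{[-a,a]}(a)\ge C_0\log(2|\mathcal C||\mathcal W|).
$$

Then, without knowing $\nu$ or $\pi$, one can estimate all $R_{c,w,y}(f)$ with $c\in\mathcal C$, $w\in\mathcal W$, and $y\in[K]$ to within $O(\varepsilon)$, with probability at least $2/3$.

Both results are proved in Appendix A.

### 5.2 Iterated decontamination

To fit a score to the pseudo-label $U$, we use the following variant of [16], proved in Appendix B.

**Lemma 2 (Deterministic fitting).** Suppose that $\mathbb E[\|U\|_2^2\mid X]\le\sigma^2$. Let $\mathcal T$ be a finite nonempty set of measurable tests $\tau:\mathcal X\times\mathbb R^K\to[0,1]$. From $2n_0$ copies of $(X,U)$, one can learn a finite-valued function $g:\mathcal X\to\{v:\|v\|_2\le\sigma\}$ such that

$$
\mathbb E\max_{\tau\in\mathcal T}\big\|\mathbb E_{X,U}[\tau(X,g(X))(U-g(X))]\big\|\lesssim\sigma\sqrt{\log(2|\mathcal T|)/n_0}.
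$$

Our tests are built from score cells adapted to $F$. Let $\|\cdot\|_F$ be the norm with unit ball $F$. By Auerbach's lemma, there are linear functionals $\chi_1,\dots,\chi_K$ with

$$
\max_l|\chi_l(v)|\le\|v\|_F\le\sum_l|\chi_l(v)|.
$$

Fix a minimal $\varepsilon$-cover of $F$. For $\|v\|_2\le\sigma$, the *cell* of $v$ records three things:

- the least integer $j\ge0$ with $v\in2^jF$;
- the first center $o$ of the cover with $\|2^{-j}v-o\|\le\varepsilon$;
- the indicators $\mathbf 1\{\chi_l(v)>0\}$ for $l\in[K]$.

The representative $\varphi(v)=2^jo$ depends only on the cell, and

$$
\|v-\varphi(v)\|\le2^j\varepsilon\le\varepsilon(1+2\|v\|_F). \tag{4}
$$

**Algorithm 1 (Iterated decontamination).** Set $\bar s=\lceil C_3\log n\rceil$ and $n_0=\lfloor n/(C_4\bar s)\rfloor$. Split the clean sample into $\bar s+1$ equal batches, and estimate $\pi$ by the class frequencies $\widehat\pi$ of one batch. Start from $T_1=\mathcal C\cup\{1\}$ and $L_1=\log(4\bar s(|\mathcal C|+1))$. For $s=1,\dots,\bar s$, using fresh data in each step:

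1. Run the procedure of Lemma 1 on $(T_s,L_s)$. Form $\widehat D$ from empirical means, estimating $P_yh$ on a clean batch and $Qh$ on $n_0$ weak observations.
2. Build the cells from the resulting set $F_s$. Let $J_s$ be their number and $\varphi_s$ their representative map.
3. Obtain $g_s$ from Lemma 2 with the tests $c(x)\mathbf 1\{v\in O\}$, where $c\in\mathcal C\cup\{1\}$ and $O$ is any union of cells.
4. Add all functions $c\,\mathbf 1\{g_s\in O\}$ to $T_s$ to obtain $T_{s+1}$. Set $L_{s+1}=\max\{L_s,L_1+J_s\}$.

Choose $s$ uniformly from $[\bar s]$ and put $p_y=\max\{0,\,1+\varphi_s(g_s)_y\}$. Output $f_y=\widehat\pi_yp_y/(\widehat\pi\cdot p)$, with $f=\widehat\pi$ where the denominator vanishes.

The pseudo-label in round $s$ may be badly biased on the new tests. If it is, their contrasts lie well outside the current body, and adding them enlarges its volume by a constant factor. This can happen only $O(\log n)$ times, so most rounds are accurate.

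**Proposition 1 (Guarantee for Algorithm 1).** Let $n\ge3$, $|\mathcal C|\le N$, and $m\ge C_5\varepsilon^{-2}\log^2n$. Suppose that every admissible pair satisfies

$$
n\,\mathcal I_E(a)\ge C_5\big(\log N+\mathcal N(E,\varepsilon)\big)\log^2n. \tag{5}
$$

Then $\mathrm{MC}_{\mathcal C}(f)\lesssim\varepsilon$ with probability at least $0.9$.

The learner of Theorem 1(a) mixes half of the clean examples into the weak sample and then runs Algorithm 1.

To post-process a given predictor $f_0$, add its coordinates and the constant $1$ to $\mathcal C$. The squared loss then increases by at most $O(\varepsilon)$, because

$$
\mathbb E\|e_Y-f_0\|_2^2-\mathbb E\|e_Y-f\|_2^2\ge2\,\mathbb E\langle e_Y-f,\,f-f_0\rangle\ge-2(K+1)\,\mathrm{MC}_{\mathcal C}(f).
$$

## 6 Conclusion and limitations

We have characterized, up to logarithms, how weak observations substitute for clean labels in multicalibration. The optimal trade-off requires neither binary labels, nor a decontamination identity, nor knowledge of the observation model.

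The results are statistical, and we make no claim of computational efficiency. The constants are not optimized in $K$, $k$, $|\mathcal Z|$, or $\kappa$, so large bags and rare classes need further work. The model also excludes side information that depends on the inputs other than through their labels, such as positive confidences.

## Appendix A. Proofs for learned decontamination

We use a standard consequence of symmetrization and Massart's lemma. For independent random vectors $\xi_i\in\mathbb R^p$,

$$
\mathbb E\Big\|\sum_i(\xi_i-\mathbb E\xi_i)\Big\|\le2\Big(2\log(2p)\sum_i\mathbb E\|\xi_i\|^2\Big)^{1/2}. \tag{6}
$$

### A.1 Proof of Lemma 1

**Preprocessing.** Permute the positions of each observation uniformly at random, and append the permutation to the tag. Every position then has label law $\theta$ and input law $Q$. The original $\mathcal I_E(a)$ is at most $k!$ times the maximum in (1) for the new mechanism, restricted to the positions $1,\dots,j$.

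Let $\nu_z$ be the probability of the new tag $z$. From $n_0$ observations, set $\widehat\nu_z=(1+\#\{Z=z\})/(n_0+1)$. Then $\mathbb E[\nu_z/\widehat\nu_z]\le1$ and $\mathbb E\widehat\nu_z\le\nu_z+1/n_0$. By Markov's inequality, with probability at least $0.99$,

$$
\nu_z\lesssim\widehat\nu_z\lesssim\nu_z+1/n_0\qquad\text{for all }z. \tag{7}
$$

Condition on estimates satisfying (7), and put $\psi_z=\mathbf 1\{Z=z\}/\sqrt{\widehat\nu_z}$.

**Instruments.** Take one observation. Let $X_2',\dots,X_k'$ be the first inputs of $k-1$ further observations. For each index $i=(z;t_2,\dots,t_j)$ with $j\in[k]$ and $t_l\in T$, define

$$
S_i^\circ=\psi_z\prod_{l=2}^j\big(t_l(X_l)-t_l(X_l')\big).
$$

Let $S$ be the vector $S^\circ$ minus an independent copy, and let $X=X_1$. This uses $2k$ observations. Conditioning on the hidden labels and the tag gives, for every bounded $t$,

$$
\mathbb E[t(X)S_i]=\ell_i(Dt),\qquad
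\ell_i(a):=\mathbb E\Big[\psi_z\,a(Y_1)\prod_{l=2}^j(Dt_l)(Y_l)\Big]. \tag{8}
$$

The input $X_1$ is independent of $Z$ given $Y_1$, so $\mathbb E[\psi_z^2\mid X]\le\nu_z/(\kappa\widehat\nu_z)\lesssim1$. Consequently,

$$
\mathbb E[S_i^2\mid X]\lesssim1,\qquad|\ell_i(a)|\lesssim\|a\|. \tag{9}
$$

Define the seminorm $\|a\|_T=\max_i|\ell_i(a)|$. For $b_2,\dots,b_j\in E$, let $m_z=\mathbb E[a(Y_1)\prod_{l=2}^j b_l(Y_l)\mid Z=z]$. By multilinearity, $\nu_z|m_z|/\sqrt{\widehat\nu_z}\le\|a\|_T$. If $\nu_z\ge1/n_0$, then (7) gives $\nu_zm_z^2\lesssim\|a\|_T^2$. Otherwise $\nu_zm_z^2\le\|a\|^2/n_0$. Summing over $z$,

$$
\mathcal I_E(a)\lesssim\|a\|_T^2+\|a\|^2/n_0 .
$$

For $C_1$ large, (3) therefore gives $\|a\|_T\ge\eta$ for all $a\in E$ with $\|a\|=\varepsilon$. It follows that, for every $A\ge1$,

$$
b\in AE\ \text{ and }\ \|b\|_T\le A\eta\quad\Longrightarrow\quad\|b\|\le A\varepsilon. \tag{10}
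$$

Indeed, if $\|b\|>A\varepsilon$, then $a=\varepsilon b/\|b\|$ lies in $E$ and has $\|a\|_T<\eta$.

**Choosing a basis.** The matrix $M_{it}=\ell_i(Dt)$, with $t\in T$, has rank at most $K$ and $O(|T|^k)$ entries. Estimate it through (8) from $n_0$ copies of $(X,S)$. Every summand is bounded by $\sum_z\psi_z$ plus its independent copy, which has second moment $O(1)$. By (6) and Markov's inequality, the largest error is $O(\eta)$ with probability at least $0.99$. Work on this event.

Let $\widehat M$ be a matrix of rank at most $K$ that is nearest to the estimate in $\|\cdot\|$. Then $\|\widehat M-M\|\lesssim\eta$.

Choose a square submatrix $W=\widehat M_{I,H}$ that maximizes $|\det W|/\eta^{|H|}$ over all sizes. The empty submatrix has value $1$. Thus $W$ is invertible or empty, and $|H|\le K$. For all $i$ and $t$,

$$
\|W^{-1}\widehat M_{I,t}\|\le1,\qquad
\|\widehat M_{i,H}W^{-1}\|\le1,\qquad
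\|W^{-1}\|\le\frac1\eta,\qquad
|\widehat M_{it}-\widehat M_{i,H}W^{-1}\widehat M_{I,t}|\le\eta. \tag{11}
$$

To see this, write each entry as a ratio of determinants, using Cramer's rule or the Schur complement formula. The numerators arise from $W$ by replacing a column, replacing a row, deleting a row and a column, and adding a row and a column, respectively. Maximality bounds each ratio.

Let $D_H$ have columns $Dh$ for $h\in H$. The procedure returns $\widehat d_t$ and $U$, where

$$
G=\widehat DW^{-1},\qquad\widehat d_t=G\widehat M_{I,t},\qquad U=GS_I .
$$

Put $\Lambda=G\ell_I$. All of these are zero if $H$ is empty.

**Bounding $G$.** Let $\beta$ be a column of $\eta W^{-1}$. By (11), $\|\beta\|\le1$ and $|\widehat M_{i,H}\beta|\le\eta$ for all $i$. Hence $D_H\beta\in KE$ and $\|D_H\beta\|_T\lesssim\eta$. Now (10) gives $\|D_H\beta\|\lesssim\varepsilon$, and so $\|\widehat D\beta\|\lesssim\varepsilon$. This proves $\|G\|\lesssim\varepsilon/\eta$.

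Together with (8) and (9), this yields claim 3, the identity in claim 2, and the bound $\|\Lambda a\|\lesssim\sigma\|a\|$.

**Bounding the bias.** For $t\in T$, let $\beta=W^{-1}\widehat M_{I,t}$ and $b=Dt-D_H\beta$. By (11), $\|\beta\|\le1$, $b\in(K+1)E$, and $\|b\|_T\lesssim\eta$. Thus $\|b\|\lesssim\varepsilon$ by (10). Since $\widehat d_t=\widehat D\beta$, claim 1 follows.

Finally, $\Lambda Dt-\widehat d_t=G(M_{I,t}-\widehat M_{I,t})$ has norm $O(\varepsilon)$. So $\|\Lambda a-a\|\lesssim\varepsilon$ for $a=\pm Dt$, and by convexity on all of $E$. ∎

### A.2 Proof of Theorem 2

With $t=c\,w(f)$,

$$
R_{c,w,y}(f)=\pi_yP_yt-\sum_{y'}\pi_{y'}P_{y'}(tf_y). \tag{12}
$$

Let $T$ contain the positive and negative parts of all such functions $t$ and $tf_y$. Apply Lemma 1 with $L=\log(2|T|)$ and $n_0\asymp n$. Condition (3) holds because $\mathcal I_E(a)\ge\mathcal I_{[-a,a]}(a)$ for $a\in E$.

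Since $\mathcal I_{[-a,a]}(a)\le\varepsilon^2$, the hypothesis also makes $n$ at least a large multiple of $L/\varepsilon^2$. By Hoeffding's inequality, fresh weak data estimate every $Qt$ within $\varepsilon/2$, with probability at least $0.99$. The clean data estimate $\pi$ and the at most $K^2$ numbers $P_yh$, $h\in H$, within $\varepsilon/2$, with probability at least $0.99$.

Claim 1 of Lemma 1 now gives every $P_yt=Qt+(Dt)_y$ within $O(\varepsilon)$. Substitute these estimates into (12). ∎

## Appendix B. Proof of Lemma 2

Rescale so that $\sigma=1$, and write $n=n_0$. Let $Q$ be the law of $X$, and let $\mu(x)=\mathbb E[U\mid X=x]$, which lies in the Euclidean unit ball. Let $\mathcal A$ list the vector tests $\pm\tau e_y$. Put $L=\log(2K|\mathcal T|)$ and $\lambda=\sqrt{L/n}$. Predictions lie in a fixed finite $(1/n)$-net of the unit ball.

**A pilot sample.** Among the first $n$ examples, let $N_x$ count the occurrences of $x$. Let $\bar U_x$ be the mean of their labels, projected onto the unit ball, or $0$ if $N_x=0$. For every atom $x$ of $Q$, we have $\mathbb E[N_x\|\bar U_x-\mu(x)\|_2^2]\le1$. Almost every other point has $N_x=0$. Therefore

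$$
\mathbb E\int N_x\|\bar U_x-\mu(x)\|_2^2\,dQ\le1. \tag{13}
$$

**A randomized score.** Run exponential weights on $\mathcal A$, with rate $\lambda$, over the other $n$ examples. Let $p_t$ be the weights in round $t$, and $\alpha_t=\sum_\alpha p_t(\alpha)\alpha$. For each $x$, choose a distribution $q_t(x)$ on the net such that

$$
\mathbb E_{v\sim q_t(x)}\big\langle\alpha_t(x,v)+\lambda N_x(\bar U_x-v),\ u-v\big\rangle\le3\lambda\qquad\text{for all }\|u\|_2\le1. \tag{14}
$$

Such a distribution exists by the minimax theorem. The expression is affine in $u$, and for each $u$ the nearest net point gives at most $(1+2\lambda n)/n\le3\lambda$. Taking the feasible distribution of least Euclidean norm makes $q_t$ measurable.

The gains are $y_t(\alpha)=\mathbb E_{v\sim q_t(X_t)}\langle\alpha(X_t,v),U_t-v\rangle$. Let $\bar y_t$ be their conditional mean given the past. For arbitrary real gains, Hoeffding's lemma gives the regret bound

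$$
\max_\alpha\sum_ty_t(\alpha)\le\sum_t\langle p_t,y_t\rangle+\frac L\lambda+\frac\lambda2\sum_t\|y_t\|^2 .
$$

As $\mathbb E\|y_t\|^2\le4$, the last two terms total at most $3\lambda n$ in expectation. Apply the same bound to the martingale differences $\bar y_t-y_t$, with their own predictable weights. Since $\mathbb E\|\bar y_t-y_t\|^2\le16$, this gives $\mathbb E\max_\alpha\sum_t(\bar y_t-y_t)(\alpha)\le9\lambda n$.

Now take $u=\mu(x)$ in (14), and use

$$
\langle\bar U_x-v,\mu-v\rangle\ge\tfrac12\|\mu-v\|_2^2-\tfrac12\|\bar U_x-\mu\|_2^2 .
$$

Set $\bar q=\frac1n\sum_tq_t$ and $b(x)=\mathbb E_{v\sim\bar q(x)}\|\mu(x)-v\|_2^2\le4$. Combining these bounds with (13),

$$
\mathbb E\max_\alpha\frac1n\sum_t\bar y_t(\alpha)+\frac\lambda2\,\mathbb E\int N_xb(x)\,dQ\le16\lambda .
$$

Both terms are nonnegative, because $\mathcal A$ is symmetric. So the randomized score $\bar q$ has expected error at most $16\lambda$, and $\mathbb E\int N_xb\,dQ\le32$.

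**Rounding.** Identify $\mathcal X$ with a Borel subset of $\mathbb R$. Partition it into pieces: the pilot points and the open gaps that they leave. Draw one independent uniform seed per piece. Let $g(x)$ be the quantile of $\bar q(x)$ at the seed of its piece, for a fixed ordering of the net.

For each test, the error of $g$ is a sum of independent contributions from the pieces, and its mean is the error of $\bar q$. The contribution of a piece $O$ is at most $e_O=\int_O\|\mu-g\|_2\,dQ$ in absolute value. By (6) and Jensen's inequality, it suffices to show that $\mathbb E\sum_Oe_O^2\lesssim1/n$.

Two fresh inputs lie in the same gap only if they are adjacent among all $n+2$ points, with ties ordered at random. This has probability $2/(n+2)$. Hence the gaps contribute at most $4\,\mathbb E\sum_{\text{gaps}}Q(O)^2\le8/n$.

A pilot point of mass $\rho_x$ contributes $\rho_x^2b(x)$ on average over its seed, and

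$$
\sum_x\rho_x^2b(x)\le\frac2n\int N_xb\,dQ+4\sum_x\rho_x^2\,\mathbf 1\{N_x<n\rho_x/2\}.
$$

By Chebyshev's inequality, $\Pr(N_x<n\rho_x/2)\le4/(n\rho_x)$ for each atom. The expectation of the right side is therefore at most $80/n$. ∎

## Appendix C. Proofs of the upper bounds

### C.1 Proof of Proposition 1

Let $E_s=\mathrm{conv}\{\pm Dt:t\in T_s\}$. These bodies increase and lie in $B$. By construction, $L_s\ge\max\{1,\log(2|T_s|)\}$. Admissible pairs have $\mathcal I_E(a)\le\varepsilon^2$, so (5) makes $n_0$ at least a large multiple of $\varepsilon^{-2}\log n$.

For $\|v\|_2\le\sigma$, we have $\|v\|_{F_s}\le\sigma/\varepsilon\lesssim\sqrt n$. The cells thus use $O(\log n)$ scales. The entries of $\widehat D$ always lie in $[-1,1]$, where the empirical mean over an empty class is taken to be $0$. Therefore, for all data,

$$
J_s\lesssim\mathcal N(F_s,\varepsilon)\log n\lesssim\varepsilon^{-K}\log n. \tag{15}
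$$

**Most rounds are stable.** Put $E_s^+=E_s+n_0^{-1/2}B$. Call round $s$ *stable* if

$$
E_{s+1}\subseteq3E_s^+\qquad\text{and}\qquad L_{s+1}\le2L_s .
$$

Suppose that $b\in E_{s+1}\setminus3E_s^+$. Then $(b+E_s^+)/2$ is disjoint from $E_s^+$, and both sets lie in $E_{s+1}^+$. The volume in $V$ therefore grows by a factor of at least $1+2^{1-K}$. Since $n_0^{-1/2}B\subseteq E_s^+\subseteq2B$, this happens $O(\log n)$ times.

By (15) and $\varepsilon^{-2}\le n$, the number $L_s$ also doubles only $O(\log n)$ times. Neither count depends on $C_3$. For $C_3$ large, the output round is therefore stable with probability at least $0.99$, whatever the data.

**The good events.** In each round, $H$ is chosen before the data for $\widehat D$ are drawn. Each clean batch has size at least a large multiple of $\varepsilon^{-2}\log n$. By Hoeffding's inequality and a union bound, $\widehat\pi$ and all the matrices $\widehat D$ have error at most $\varepsilon$, with probability at least $0.98$.

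An accurate $\widehat D$ in round $s'$ gives $F_{s'}\subseteq KE_{s'}+\{e:\|e\|\le(K+1)\varepsilon\}$, and so $\mathcal N(F_{s'},\varepsilon)\lesssim\mathcal N(E_{s'},\varepsilon)$. If this holds for all $s'<s$, then (15) yields

$$
L_s\lesssim\big(\log N+\mathcal N(E_s,\varepsilon)\big)\log n .
$$

Since $n_0\asymp n/\log n$, hypothesis (5) then implies (3) in round $s$.

Let $s$ be the output round, which is independent of the data. Apply Lemma 1 conditionally on the earlier rounds. Then apply Lemma 2, and Markov's inequality at level $0.01$. With probability at least $0.9$, all of the following hold:

- round $s$ is stable;
- $\widehat\pi$ and $\widehat D$ have error at most $\varepsilon$;
- the conclusions of Lemma 1 hold in round $s$;
- every new test $t=c\,\mathbf 1\{g_s\in O\}$ satisfies

$$
\|\mathbb E[t(X)(U-g_s(X))]\|\lesssim\sigma\sqrt{L_{s+1}/n_0}\lesssim\varepsilon\sqrt{L_{s+1}/L_s}\lesssim\varepsilon. \tag{16}
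$$

Work on this event, and write $g,\varphi,F$ for $g_s,\varphi_s,F_s$.

**The pseudo-label is accurate on the new tests.** By stability, each new test has $Dt=3(a+b)$, where $a\in E_s$ and $\|b\|\le n_0^{-1/2}\le\min\{\eta,\varepsilon\}$. Lemma 1 then gives $\|\Lambda Dt-Dt\|\lesssim\varepsilon$ and $\|Dt\|_F\lesssim1$. Combining this with (16),

$$
\|Dt-Q(tg)\|\lesssim\varepsilon,\qquad\|Q(tg)\|_F\lesssim1. \tag{17}
$$

**Quantization is harmless.** The indicator $\mathbf 1\{\chi_l(g)>0\}$ and its complement are new tests. The second bound in (17) therefore gives $Q|\chi_l(g)|\lesssim1$ for each $l$, and hence $Q\|g\|_F\lesssim1$. By (4), $Q\|g-\varphi(g)\|\lesssim\varepsilon$. Since $P_yt=Qt+(Dt)_y$, every new test satisfies

$$
\big|P_yt-Q\big(t\,(1+\varphi(g)_y)\big)\big|\lesssim\varepsilon .
$$

Take $t=\mathbf 1\{1+\varphi(g)_y<0\}$ and use $P_yt\ge0$. This shows that the negative part of $1+\varphi(g)_y$ has integral $O(\varepsilon)$. Consequently, for all new tests,

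$$
|P_yt-Q(tp_y)|\lesssim\varepsilon. \tag{18}
$$

By taking convex combinations and differences, (18) extends to $t=c\,\omega$, where $\omega$ is any function of the cell of $g$ with values in $[-1,1]$.

**Conclusion.** The output $f$ is a function of the cell, so (18) applies to $t=c\,w(f)$ and to $tf_y$. In (12), first replace $\pi$ by $\widehat\pi$, and then replace each $P_{y'}$ by $p_{y'}Q$. This gives

$$
R_{c,w,y}(f)=Q\big(t\,[\widehat\pi_yp_y-f_y\,(\widehat\pi\cdot p)]\big)+O(\varepsilon).
$$

The bracket vanishes by the definition of $f$. ∎

### C.2 Proof of Theorem 1(a)

**Rescaling.** Let $A\ge1$, let $E\subseteq AB$ be a body, and let $a\in E$ have $\|a\|\ge\varepsilon/A$. We claim that

$$
n\mathcal I_E(a)+m\|a\|^2\ge A^{-2k}\lceil A^2\rceil^{-K}\,\Gamma\,\big(\log N+\mathcal N(E,\varepsilon/A)\big). \tag{19}
$$

Put $a^*=\varepsilon a/\|a\|$ and $E^*=\mathrm{conv}(A^{-1}E\cup\{\pm a^*\})$. This pair is admissible, and $E^*\subseteq AE$. Hence $\mathcal I_{E^*}(a^*)\le A^{2k}\mathcal I_E(a)$. Also $\varepsilon^2\le A^2\|a\|^2$ and $\mathcal N(E,\varepsilon/A)\le\lceil A^2\rceil^K\mathcal N(E^*,\varepsilon)$. The claim follows from (2).

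**Pooling.** Reserve half of the clean examples. Group the others into $m'=\lfloor m/(2k)\rfloor$ tuples of size $k$. Tag each tuple by its label vector, using tags disjoint from $\mathcal Z$.

Put $\lambda=m'/(n+m')$. Draw $n'=\lfloor(n+m')/100\rfloor$ observations, each time taking the next clean tuple with probability $\lambda$ and the next weak observation otherwise. By Markov's inequality, a pool runs out with probability at most $0.02$.

Outside this event, the draws coincide with an i.i.d. sample from a mixed mechanism $\nu'$. It has at most $|\mathcal Z|+K^k$ tags, and its class frequencies $\theta'=(1-\lambda)\theta+\lambda\pi$ are at least $\kappa$. Primes below refer to $\nu'$.

Run Algorithm 1 on this sample and the reserved clean examples, at accuracy $\varepsilon'=\varepsilon/A$. Here $A\ge1$ is the constant in the conclusion of Proposition 1. It remains to verify (5) for $\nu'$.

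**The information in the pooled sample.** Let $(E',a')$ be admissible for $\nu'$ at accuracy $\varepsilon'$. Let $(E,a)$ be its image under $b'\mapsto b'-(\theta\cdot b')\mathbf 1$. This map from $V'$ to $V$ has the inverse $b\mapsto b-(\theta'\cdot b)\mathbf 1$, and both maps are $2$-Lipschitz. Thus

$$
E\subseteq2B,\qquad\varepsilon'/2\le\|a\|\le2\varepsilon',\qquad\mathcal N(E',\varepsilon')\le\mathcal N(E,\varepsilon'/2).
$$

The clean tags alone, with $j=1$ in (1), give $\mathcal I'_{E'}(a')\ge\lambda\kappa\varepsilon'^2$.

For the weak tags, note that $|\theta\cdot a'|=\lambda|(\theta-\pi)\cdot a'|\le2\lambda\varepsilon'$. In any product defining $\mathcal I_E(a)$, replacing $a$ by $a'$ therefore changes the value by $O(\lambda\varepsilon')$. Now expand each factor $b_l=b_l'-\theta\cdot b_l'$. This writes the product as a combination, with bounded coefficients, of at most $2^{k-1}$ products that appear in $\mathcal I'_{E'}(a')$. The weak tags have total probability $1-\lambda$, so

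$$
(1-\lambda)\,\mathcal I_E(a)\lesssim\mathcal I'_{E'}(a')+\lambda^2\varepsilon'^2\lesssim\mathcal I'_{E'}(a').
$$

Combining the two bounds, and using (19) with $2A$ in place of $A$,

$$
n'\,\mathcal I'_{E'}(a')\gtrsim n\mathcal I_E(a)+m\|a\|^2\gtrsim\Gamma\,\big(\log N+\mathcal N(E',\varepsilon')\big).
$$

For $C_0$ large, all hypotheses of Proposition 1 hold. The success probability is at least $0.88$. ∎

## Appendix D. Proofs of the lower bounds

For $u\in B/2$, define the posterior

$$
r(u)_y=\frac{\pi_y(1+u_y)}{1+\pi\cdot u}.
$$

Its inverse is given by $1+u_y=(r_y/\pi_y)\big/\sum_{y'}\theta_{y'}r_{y'}/\pi_{y'}$. Both denominators lie in $[1/2,2]$. Hence there is a constant $\beta\in(0,1]$ with

$$
\beta\|u-u'\|\le\|r(u)-r(u')\|\le\|u-u'\|/\beta. \tag{20}
$$

### D.1 Proof of Theorem 1(b)

Fix an admissible pair $(E,a)$. Let $A$ be a large constant and put $\gamma=A\varepsilon$. We take $c_0$ small enough that $\gamma\le1/4$.

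Given base points $b_1,\dots,b_M\in E/4$, let $\mathcal X=\{\pm1,\dots,\pm M\}$. For $\omega\in\{0,1\}^M$, define

$$
u_\omega(\pm i)=\pm(b_i+\omega_iAa),\qquad P_y^\omega(x)=\frac{1+u_\omega(x)_y}{2M}.
$$

The point $i\in[M]$ has target mass $\mu_i\ge1/(4M)$ and posterior $r_i=r(u_\omega(i))$. The two possible values of $r_i$ are at least $\beta\gamma$ apart.

We give two choices of base points and groups. For each, we show that

$$
\mathrm{MC}_{\mathcal C}(f)\le\varepsilon\quad\Longrightarrow\quad\sum_{i:\ \|f(i)-r_i\|\ge\beta\gamma/2}\mu_i\lesssim\frac1A, \tag{21}
$$

with an implied constant independent of $A$.

**First design: many groups.** Take $M=\lfloor\log_2N\rfloor$ and $b_i=0$. Let $\mathcal C$ consist of the indicators of all subsets of $[M]$. For each $y$, the two groups on which $r_{iy}-f_y(i)$ is positive or negative give $\sum_i\mu_i|r_{iy}-f_y(i)|\le2\varepsilon$. Markov's inequality yields (21).

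**Second design: many score values.** Let the $b_i$ form a maximal subset of $E/4$ with pairwise distances at least $\gamma$. Maximality and a volume comparison in $V$ give

$$
\lceil4A\rceil^{-K}\mathcal N(E,\varepsilon)\le M\le\gamma^{1-K}.
$$

Consider the scales $\rho=2^j\beta\gamma/2\le1$, for $j\ge0$. At scale $\rho$, partition $[M]$ according to the half-open grid cube of side $\delta=\beta\rho/4$ that contains $b_i$. If $\delta\le\gamma$, the parts are singletons. Otherwise $u_\omega$ varies by at most $\delta+\gamma\le2\delta$ on a part. In both cases, (20) shows that the posteriors within a part differ by at most $\rho/2$.

Label the parts by distinct vectors in $\mathbb F_2^d$, where $d=\lceil\log_2M\rceil$. Let $p(i)$ be the label of the part containing $i$. For each $\xi\in\mathbb F_2^d$, include in $\mathcal C$ the indicator $c_\xi$ of $\{i\in[M]:\xi\cdot p(i)=0\}$. Over all scales, this uses $O(M\log(1/\gamma))$ groups. That number is at most $\varepsilon^{-K}\le N$ when $c_0$ is small.

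Fix a scale. On $[M]$, the indicator of the part labeled $q$ equals

$$
2^{-d}\sum_\xi(-1)^{\xi\cdot q}(2c_\xi-c_0).
$$

So, for any choice of one part $S_v$ for each value $v$ of $f$,

$$
\sum_v\Big\|\sum_{i\in S_v:\ f(i)=v}\mu_i(r_i-v)\Big\|\le3\,\mathrm{MC}_{\mathcal C}(f)\le3\varepsilon. \tag{22}
$$

Let $O_v=\{i\in[M]:f(i)=v,\ \rho\le\|r_i-v\|<2\rho\}$. By (20), the base points of $O_v$ have diameter at most $4\rho/\beta+\gamma\le6\rho/\beta$. Thus $O_v$ meets only $O(1)$ parts. When $O_v$ is nonempty, let $S_v$ be the part that contains the largest share of its mass.

Some member of $S_v$ has a residual coordinate $r_{iy}-v_y$ of magnitude at least $\rho$. That coordinate has the same sign, and magnitude at least $\rho/2$, throughout $S_v$. Therefore (22) gives $\sum_v\mu(O_v)\lesssim\varepsilon/\rho$. Summing over the scales gives $O(\varepsilon/\gamma)=O(1/A)$, which is (21).

**Decoding.** Fix $A$ so large that, by (21), at most $M/8$ indices have $\|f(i)-r_i\|\ge\beta\gamma/2$. Estimate $\omega_i$ by the nearer of the two possible posteriors. A successful learner then recovers $\omega$ up to $M/8$ errors, with probability at least $2/3$.

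For uniform $\omega$, an estimate independent of $\omega$ does this with probability at most $e^{-M/4}$. By Fano's inequality, the mutual information between $\omega$ and the data is at least $M/6-\log2$. This is at least $M/12$ when $M\ge9$.

**The information in the data.** Take as reference measure the law of $Z$ times the uniform law on $\mathcal X^k$. One weak observation has density

$$
\ell_\omega(x,z)=\mathbb E\Big[\prod_{i=1}^k\big(1+u_\omega(x_i)(Y_i)\big)\,\Big|\,Z=z\Big]\ge2^{-k}.
$$

Expand the product and telescope each term. For fixed $x$, this writes $\ell_\omega-\ell_{\omega'}$ as a sum of at most $k2^k$ conditional expectations of the kind in (1). In each of them, one factor lies in $\{0,\pm Aa\}$ and the others lie in $(A+1)E$. Hence

$$
\mathrm{KL}(\ell_\omega\,\|\,\ell_{\omega'})\le\chi^2(\ell_\omega\,\|\,\ell_{\omega'})\le2^k(k2^k)^2(A+1)^{2k}\,\mathcal I_E(a).
$$

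A clean example has density $1+u_\omega(x)_y\ge1/2$ relative to the uniform law times $\pi$. Its divergence is therefore at most $2\gamma^2$.

Mutual information is at most the largest pairwise divergence. So $M\lesssim n\mathcal I_E(a)+m\varepsilon^2$ whenever $M\ge9$.

The first design has $M\ge9$ for small $c_0$, and so it bounds $\log N$. The second design bounds $\mathcal N(E,\varepsilon)$ unless its $M$ is below $9$, in which case $\mathcal N(E,\varepsilon)\lesssim1\le\log N$. Thus $\log N+\mathcal N(E,\varepsilon)\lesssim n\mathcal I_E(a)+m\varepsilon^2$ for every admissible pair. ∎

### D.2 Proof of Theorem 1(c)

Let $\gamma=A\varepsilon\le1/2$, for a large constant $A$. Obtain $\nu'$ from $\nu$ by replacing each hidden label, independently with probability $\gamma$, by a fresh draw from $\theta$. This preserves $\theta$ and multiplies each conditional expectation in (1) by $(1-\gamma)^j$. Hence $\mathcal I'_E(a)\asymp\mathcal I_E(a)$.

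Take $b\in V$ with $\|b\|=1/4$. On $\mathcal X=\{\pm1\}$, with the single group $\mathbf 1\{x=1\}$, define

$$
P_y(\pm1)=\tfrac12(1\pm b_y),\qquad P_y'(\pm1)=\tfrac12\Big(1\pm\frac{b_y}{1-\gamma}\Big).
$$

Since $(1-\gamma)P_y'+\gamma\sum_{y'}\theta_{y'}P'_{y'}=P_y$, the weak observations have the same law under $(\nu,P)$ and $(\nu',P')$.

In either instance, success forces $f(1)$ to be within $4\varepsilon$ of the posterior at $1$. By (20), the two posteriors are at least $\beta\gamma/4>8\varepsilon$ apart. A successful learner therefore distinguishes the instances with both errors at most $1/3$. The divergence between the clean samples is $O(m\gamma^2)$, so Pinsker's inequality gives $m\varepsilon^2\gtrsim1$. ∎

## Appendix E. Proofs of the corollaries and examples

**Corollary 1.** Sufficiency follows from Theorem 1(a), since $\Gamma\ge n/n_\nu$ and $n_\nu\ge\varepsilon^{-2}$.

For necessity, take an admissible pair $(E,a)$. Put $A'=2A/c_0$ and $E^*=\mathrm{conv}(E\cup\{\pm A'a\})$. Then $E^*\subseteq B\cap A'E$ and $\mathcal N(E^*,\varepsilon)\ge A'$. By Theorem 1(b),

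$$
n\,A'^{\,2k-2}\,\mathcal I_E(a)\ge n\,\mathcal I_{E^*}(a)\ge c_0\big(\log N+\mathcal N(E^*,\varepsilon)\big)-A\ge\tfrac{c_0}2\big(\log N+\mathcal N(E,\varepsilon)\big).
$$

Take the supremum over $(E,a)$. ∎

**Corollary 2.** Suppose that no vector is invisible. Then $\max_{\Omega\ne\emptyset}\mathbb E[\mathbb E[\prod_{i\in\Omega}a(Y_i)\mid Z]^2]$ has a positive minimum $c_\nu$ over the unit sphere of $V$. Taking every $b_l=a$ in (1) gives $\mathcal I_E(a)\ge c_\nu\varepsilon^{2k}$ for admissible pairs. Also $\mathcal N(E,\varepsilon)\lesssim\varepsilon^{1-K}$. This bounds $n_\nu$.

If $a$ is invisible, scale it to norm $\varepsilon$ and take $E=B\cap\mathrm{span}(a)$. Then $\mathcal I_E(a)=0$ and $\mathcal N(E,\varepsilon)\ge1/\varepsilon$. Theorem 1(b) gives the bound on $m$.

For $K=2$, the products $\prod_{i\in\Omega}a(Y_i)$ with $\Omega\subseteq[k]$ form a basis of the functions of the labels. Invisibility therefore says that the conditional law of the labels given $Z$ is $\theta^{\otimes k}$. ∎

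**Single-label supervision.** For $k=1$, the quantity $\mathcal I_E(a)$ does not depend on $E$. The infimum in (2) is attained at $E=B$, where $\mathcal N(B,\varepsilon)\asymp\varepsilon^{1-K}$.

**Same-class pairs.** Write $\langle a,b\rangle_\theta=\sum_y\theta_ya_yb_y$. Then $\mathcal I_E(a)=\varepsilon^2\rho^2$, where $\rho=\max_{b\in E}\langle a,b\rangle_\theta/\varepsilon\ge\kappa\varepsilon$. The body $E$ lies in a slab of width $O(\rho)$ inside $B$. Hence $\mathcal N(E,\varepsilon)\lesssim(\rho/\varepsilon)\,\varepsilon^{2-K}$, which gives the upper bound on $n_\nu$.

For the lower bound, take $E=\{b\in B:|\langle a,b\rangle_\theta|\le\langle a,a\rangle_\theta\}$. It has $\mathcal I_E(a)\le\varepsilon^4$ and $\mathcal N(E,\varepsilon)\gtrsim\varepsilon^{2-K}$.

**Similarity labels.** For $K=2$, an admissible body is a segment of radius $\rho\in[\varepsilon,1]$, and $\mathcal N(E,\varepsilon)\asymp\rho/\varepsilon$. Put $\xi_i=\mathbf 1\{Y_i=1\}-\theta_1$. Then

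$$
\mathbb E[\xi_1Z]=\theta_1\theta_2(\theta_1-\theta_2),\qquad\mathbb E[\xi_1\xi_2Z]=2\theta_1^2\theta_2^2,\qquad\mathrm{Var}(Z)\asymp1 .
$$

Hence $\mathcal I_E(a)\asymp\varepsilon^2(\Delta^2+\rho^2)$. The term $\log N/\mathcal I_E(a)$ is largest at $\rho=\varepsilon$. The term $\mathcal N(E,\varepsilon)/\mathcal I_E(a)$ is largest, up to constants, at $\rho=\max\{\Delta,\varepsilon\}$.

**Parities.** Only $j=k$ contributes to (1), and $\mathcal I_E(a)=\varepsilon^2\rho^{2k-2}$ for the segment of radius $\rho$. Both terms of $n_\nu$ are largest, up to constants, at $\rho=\varepsilon$.
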